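\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fmax}{F_{\max}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Quantum Bounds for Minimizing the Maximal Loss\\ without Acceleration or Zero-Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhang, and Li showed that a quantum computer can minimize the maximum of $N$ convex Lipschitz functions to accuracy $\epsilon$ with $\tilde O(\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3})$ evaluation queries, and that $\tilde\Omega(\sqrt N\epsilon^{-2/3})$ queries are necessary. Their proof uses ball optimization acceleration and a progress control argument on a randomly rotated zero-chain. We give short proofs of both bounds that use neither technique. For the upper bound, we run stochastic subgradient descent and take the subgradients at the running average, which moves so slowly that one sampler serves many steps. For the lower bound, we scatter affine pieces among the $N$ functions and measure the effect of deleting one piece. Both arguments give more than the original theorem: $\tilde O(\sqrt N\epsilon^{-3/2}+\epsilon^{-2})$ queries suffice, and $\Omega(\sqrt N\epsilon^{-1})$ are necessary.
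\end{abstract}

\section{Introduction}

Let $f_1,\ldots,f_N\colon\R^d\to\R$ be convex and $L$-Lipschitz, and put $\Fmax(x)=\max_{i\in[N]}f_i(x)$. The task studied here is to output a point $x$ with
\begin{equation}\label{eq:goal}
\Fmax(x)-\inf_{u\in\R^d}\Fmax(u)\le\epsilon .
\end{equation}
As in \cite[Theorem 3]{WZL}, a minimizer $x_\star$ is promised to lie within distance $R$ of a given point. Translating and rescaling replaces $\epsilon$ by $\epsilon/(LR)$. We therefore assume throughout that $L=1$, that $x_\star$ lies in the Euclidean unit ball $\B$, and that $0<\epsilon\le1/2$.

The problem includes maximum-margin classification and robust optimization over finitely many scenarios. Classically, the subgradient method solves it with $O(N\epsilon^{-2})$ first-order queries. Carmon, Jambulapati, Jin, and Sidford \cite{CJJS} used ball optimization acceleration to reach $\tilde O(N\epsilon^{-2/3}+\epsilon^{-8/3})$, and they proved that the first term is necessary.\footnote{The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $N$ and $1/\epsilon$. Logarithms are natural.} Asi et al.\ \cite{ACJJS} lowered the second term to $\epsilon^{-2}$.

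Wang, Zhang, and Li \cite{WZL} studied the problem with the quantum zeroth-order oracle
\begin{equation}\label{eq:oracle}
O_f\ket i\ket x\ket y=\ket i\ket x\ket{y+f_i(x)} .
\end{equation}
Their main theorem \cite[Theorem 1]{WZL} says that $\tilde O(\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3})$ queries suffice to achieve \eqref{eq:goal} with probability $2/3$, and that $\tilde\Omega(\sqrt N\epsilon^{-2/3})$ are needed. We know of no other proof of that theorem.

\paragraph{Contributions.}
We give a simpler proof of both halves, in the following stronger form.

\begin{theorem}[Main theorem]\label{thm:main}
Let $N\ge1$ and $0<\epsilon\le1/2$. In every dimension, $\tilde O(\sqrt N\epsilon^{-3/2}+\epsilon^{-2})$ queries to $O_f$ suffice to find a point satisfying \eqref{eq:goal} with probability at least $2/3$ (Theorem~\ref{thm:upper}). In every dimension $d\ge\lfloor 1/(4\epsilon^2)\rfloor$, this task requires $\Omega(\sqrt N\epsilon^{-1})$ queries (Theorem~\ref{thm:lower}).
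\end{theorem}

Each power of $\epsilon$ improves on \cite{WZL}; see Table~\ref{tab:main}. The algorithm relies on three general-purpose subroutines: top-$K$ maximum finding, amplitude amplification, and phase estimation. No convergence theorem and no query lower bound is taken from elsewhere.

\begin{table}[ht]
\centering
\caption{Query bounds for problem \eqref{eq:goal}, without logarithmic factors.}\label{tab:main}
\small
\begin{tabular}{ccccc}
\hline
Reference & Method & Oracle & Upper bound & Lower bound\\ \hline
\cite{CJJS,ACJJS} & Ball acceleration & Classical first-order & $N\epsilon^{-2/3}+\epsilon^{-2}$ & $N\epsilon^{-2/3}+\epsilon^{-2}$\\
\cite{WZL} & Ball acceleration & Quantum zeroth-order & $\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3}$ & $\sqrt N\epsilon^{-2/3}$\\
this work & Averaged SGD & Quantum zeroth-order & $\sqrt N\epsilon^{-3/2}+\epsilon^{-2}$ & $\sqrt N\epsilon^{-1}$\\ \hline
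\end{tabular}
\end{table}

\paragraph{Techniques.}
Like \cite{CJJS,WZL}, we minimize the softmax of the $f_i$. A stochastic subgradient of the softmax at $x$ is a subgradient of $f_i$, with $i$ drawn from a Gibbs distribution that depends on $x$. A sampler for this distribution is expensive to set up, and it remains useful only within distance about $\epsilon$ of the point where it was built. For this reason \cite{WZL} solves regularized subproblems in small balls. It applies an epoch version of stochastic gradient descent (SGD) to an exponentiated objective, and combines the solutions by Monteiro--Svaiter acceleration.

Our observation is that a single loop of SGD is enough, provided the subgradients are taken at the running average of the iterates. In $T\approx\epsilon^{-2}$ steps this average travels a total distance of at most $2\log T$. The sampler is therefore built only $J\approx\epsilon^{-1}$ times, and the total cost is about $\sqrt{NTJ}+T$.

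The ingredients of this algorithm are known. Querying at the running average is due to Nesterov and Shikhman \cite{NS} and Cutkosky \cite{Cut}. The sampler is Hamoudi's \cite{Ham}, and it is also the one used in \cite{WZL}. Rejection sampling of the softmax near a reference point appears in \cite{ACJJS}. Bouland et al.\ \cite{BGJST} reuse an overestimate of a slowly changing Gibbs distribution in their quantum algorithm for zero-sum games. We prove the versions we need.

The lower bound of \cite{WZL} forces about $\epsilon^{-2/3}$ searches to be solved in order. Enforcing the order takes a zero-chain, a random rotation, concentration of measure, a multi-round search problem, and a further sequence of hybrids. We impose no order. We take the function $\max_{j\le k}\pm x_{[j]}$ with $k\approx\epsilon^{-2}$ and random signs, which Garg et al.\ \cite{GKNS} use for a classical lower bound, and hand each of its $k$ pieces to a random $f_i$. A successful algorithm learns every sign, so it must notice the deletion of any one piece. However, each oracle answer is determined by at most one piece, and a deleted piece leaves no trace of its index. One application of Cauchy--Schwarz turns these two facts into the bound $\Omega(\sqrt{Nk})$. The calculation is an instance of the hybrid and adversary methods \cite{BBBV,Amb}.

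\paragraph{Open questions.}
\begin{itemize}
\item For $N\le1/\epsilon$, our upper bound nearly matches the high-dimensional $\Omega(\epsilon^{-2})$ bound of \cite{GKNS}. For large $N$, a gap of $\epsilon^{-1/2}$ remains. What is the correct coefficient of $\sqrt N$?
\item Can one attain $\tilde O(\sqrt N\epsilon^{-1})$ when all the $f_i$ are affine? By Remark~\ref{rem:affine}, this would be optimal for $N\ge\epsilon^{-2}$.
\end{itemize}

\section{Preliminaries}

\paragraph{Basic notations in quantum computing.}
We work in the model of \cite{WZL}: registers may hold real numbers, and only queries are counted. The inverse of $O_f$ costs one query, since it is $O_f$ conjugated by $y\mapsto-y$. We use the following standard fact.
\begin{equation}\label{eq:tv}
\parbox{0.8\textwidth}{The outcome distributions of any measurement on unit vectors $\phi$ and $\psi$ are within total variation distance $\|\phi-\psi\|$.}
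\end{equation}
We write $x_{[j]}$ for the $j$-th coordinate of $x$, and $\Pi_\B$ for the Euclidean projection onto $\B$.

\paragraph{Basic quantum algorithms.}
The first two propositions are quoted from the literature.

\begin{proposition}[{Top-$K$ maximum finding \cite[Theorem 4.2]{DHHM}}]\label{prop:topk}
Let $1\le K\le N$ and $0<\delta\le1/2$. Given a quantum oracle for a vector in $\R_{\ge0}^N$, the positions of $K$ largest entries can be found with probability at least $1-\delta$ using $O(\sqrt{NK}\log(1/\delta))$ queries.
\end{proposition}

\begin{proposition}[{Amplitude amplification \cite[Theorem 3]{BHMT}}]\label{prop:aa}
Suppose that a unitary $\mathcal C$ satisfies $\mathcal C\ket0=\sqrt\rho\,\ket\phi\ket0+\sqrt{1-\rho}\,\ket{\phi'}\ket1$, where $\phi,\phi'$ are unit vectors and $\rho>0$ need not be known. Then $\ket\phi$ can be prepared exactly with an expected $O(1/\sqrt\rho)$ uses of $\mathcal C$ and $\mathcal C^\dagger$.
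\end{proposition}

We also need Jordan's gradient algorithm \cite{Jor}, which \cite[Proposition 4]{WZL} treats as a black box returning $\nabla f_i(x)$. Since $f_i$ need not be differentiable, we state a version that holds for all convex Lipschitz functions. It is proved in Appendix~\ref{app:upper}.

\begin{proposition}[Quantum subgradient estimation]\label{prop:grad}
Given $i\in[N]$, $x\in\B$, and $\zeta>0$, two queries to $O_f$ produce a random vector $g\in\B$ such that
\[
f_i(x)-f_i(u)\le\langle\E g,\,x-u\rangle+\zeta\qquad\text{for all }u\in\B .
\]
\end{proposition}

\section{Quantum Algorithm for Minimizing the Maximal Loss}

Define the softmax and its Gibbs distribution by
\[
F_\mu(x)=\mu\log\sum_{i\in[N]}e^{f_i(x)/\mu},\qquad
p_i(x)=e^{(f_i(x)-F_\mu(x))/\mu},\qquad
\mu=\frac{\epsilon}{20\log(2N)} .
\]
Then $\Fmax\le F_\mu\le\Fmax+\epsilon/20$. Moreover, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
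F_\mu(x)-F_\mu(u)=-\mu\log\sum_ip_i(x)\,e^{(f_i(u)-f_i(x))/\mu}\le\sum_ip_i(x)\bigl(f_i(x)-f_i(u)\bigr).
\end{equation}

\subsection{Quantum sampling of the softmax distribution}

\begin{definition}
Fix $K\in[N]$. The \emph{envelope} at $\bar x$ is the vector $w$ with entries $w_i=\max\{e^{f_i(\bar x)/\mu},\theta\}$, where $\theta$ is the $K$-th largest of the numbers $e^{f_1(\bar x)/\mu},\ldots,e^{f_N(\bar x)/\mu}$.
\end{definition}

\begin{lemma}\label{lem:sample}
\begin{enumerate}
\item[(a)] For $0<\delta\le1/2$, the envelope at $\bar x$ can be computed with probability at least $1-\delta$ using $O(\sqrt{NK}\log(1/\delta))$ queries.
\item[(b)] Given this envelope and any $x$ with $\|x-\bar x\|\le\mu$, an exact sample from $p(x)$ can be drawn with an expected $O(\sqrt{N/K})$ queries.
\end{enumerate}
\end{lemma}

The case $x=\bar x$ is due to Hamoudi \cite{Ham}. Moving by $\mu$ changes each weight by a factor of at most $e$, so the same rejection sampler still works. The calculation is in Appendix~\ref{app:upper}.

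\subsection{Quantum query complexity of minimizing the maximal loss}

Algorithm~\ref{alg:main} uses the parameters
\[
T=\lceil1600/\epsilon^2\rceil,\qquad
J=\min\{T,\ 1+2\mu^{-1}\log T\},\qquad
K=\min\{N,\ \lceil T/J\rceil\}.
\]

\begin{algorithm}[ht]
\caption{SGD on the softmax, queried at the running average}\label{alg:main}
\DontPrintSemicolon
$z_1\leftarrow0$\;
\For{$t=1,\ldots,T$}{
  $x_t\leftarrow(z_1+\cdots+z_t)/t$\;
  \If{$t=1$ or $\|x_t-\bar x\|>\mu$}{
    Set $\bar x\leftarrow x_t$ and compute the envelope at $\bar x$ by Lemma~\ref{lem:sample}(a), with $\delta=1/(10T)$\;
  }
  Draw $i_t$ from $p(x_t)$ by Lemma~\ref{lem:sample}(b)\;
  Obtain $g_t$ by applying Proposition~\ref{prop:grad} to $(i_t,x_t)$, with $\zeta=T^{-3/2}$\;
  $z_{t+1}\leftarrow\Pi_\B(z_t-g_t/\sqrt T)$\;
}
\Return $x_T$
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a bound
\[
Q=O\bigl(\sqrt{N\log(2N)}\;\epsilon^{-3/2}\log^{3/2}(1/\epsilon)+\epsilon^{-2}\bigr)
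\]
such that Algorithm~\ref{alg:main}, aborted if it needs more than $10Q$ queries, returns a point satisfying \eqref{eq:goal} with probability at least $2/3$.
\end{theorem}

\begin{proof}
We analyze the ideal run, in which every computed envelope is replaced by the correct one and nothing is aborted. We return to the real run at the end. All the points $z_t$ and $x_t$ lie in $\B$.

\emph{Cost.} For $t\ge2$ we have $\|x_t-x_{t-1}\|=\|z_t-x_{t-1}\|/t\le2/t$, so the path $x_1,\ldots,x_T$ has length at most $2\log T$. It covers a distance greater than $\mu$ between consecutive envelope computations, so there are at most $J$ of these. Since $K\le2T/J$ and $\sqrt{N/K}\le1+\sqrt{NJ/T}$, the expected number of queries is
\[
O\bigl(J\sqrt{NK}\log T+T\sqrt{N/K}\bigr)=O\bigl(\sqrt{NTJ}\log T+T\bigr).
\]
Call this bound $Q$. It has the stated order because $TJ=O(\epsilon^{-3}\log(2N)\log(1/\epsilon))$.

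\emph{Accuracy.} This step is the argument of \cite[Theorem 1]{Cut}. Let $\bar g_t$ be the expectation of $g_t$ conditioned on the first $t-1$ iterations. By \eqref{eq:jensen} and Proposition~\ref{prop:grad},
\[
F_\mu(x_t)-F_\mu(u)\le\langle\bar g_t,x_t-u\rangle+\zeta\qquad\text{for all }u\in\B .
\]
Put $x_0=0$ and $D_t=F_\mu(x_t)-F_\mu(x_\star)$. Add the inequality for $u=x_\star$ to $t-1$ times the inequality for $u=x_{t-1}$. As $tx_t-(t-1)x_{t-1}=z_t$, this gives
\begin{equation}\label{eq:telescope}
tD_t-(t-1)D_{t-1}\le\langle\bar g_t,z_t-x_\star\rangle+t\zeta .
\end{equation}
Projection onto $\B$ does not increase the distance to $x_\star$, so
\[
\|z_{t+1}-x_\star\|^2\le\|z_t-x_\star\|^2-\frac2{\sqrt T}\langle g_t,z_t-x_\star\rangle+\frac1T .
\]
Summing over $t$ yields $\sum_t\langle g_t,z_t-x_\star\rangle\le\sqrt T$. Now sum \eqref{eq:telescope} and take expectations. Since $z_t$ is determined by the first $t-1$ iterations, we may replace $\bar g_t$ by $g_t$, and we get $T\,\E D_T\le\sqrt T+T^2\zeta=2\sqrt T$. Hence
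\[
\E\bigl[\Fmax(x_T)-\Fmax(x_\star)\bigr]\le\frac2{\sqrt T}+\frac\epsilon{20}\le\frac\epsilon{10}.
\]

By Markov's inequality, the ideal run violates \eqref{eq:goal} with probability at most $1/10$, and it exceeds $10Q$ queries with probability at most $1/10$. Some envelope needs correcting with probability at most $T\delta=1/10$. Outside these three events the real run coincides with the ideal one and succeeds.
\end{proof}

\section{Quantum Lower Bound for Minimizing the Maximal Loss}

Let $k=\lfloor1/(4\epsilon^2)\rfloor\ge1$ and $d\ge k$.

\begin{definition}\label{def:hard}
Draw signs $s_1,\ldots,s_k\in\{\pm1\}$ and indices $a_1,\ldots,a_k\in[N]$, all independently and uniformly. The $j$-th \emph{piece} is $\ell_j(x)=2\epsilon-s_jx_{[j]}$, and the instance $f=(f_1,\ldots,f_N)$ is
\[
f_i(x)=\max\bigl(\{0\}\cup\{\ell_j(x):a_j=i\}\bigr).
\]
The instance $f^{(j)}$ is defined in the same way with the $j$-th piece left out.
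\end{definition}

All these functions are convex and $1$-Lipschitz. The instance $f^{(j)}$ is independent of $(s_j,a_j)$. Several pieces may share an index, so no relation between $N$ and $k$ is required.

\subsection{Deletion argument for quantum algorithms}

After deferring measurements, a $q$-query algorithm is a sequence of unitaries $V_0,\ldots,V_q$ that do not depend on the instance. It prepares the states
\[
\psi_0=V_0\ket0,\qquad\psi_{t+1}=V_{t+1}O_f\psi_t ,
\]
and measures $\psi_q$. Let $\psi_t^{(j)}$ be the corresponding states when the oracle is $O_{f^{(j)}}$. The next proposition, proved in Appendix~\ref{app:deletion}, bounds the total effect of the $k$ possible deletions.

\begin{proposition}\label{prop:deletion}
Every $q$-query algorithm satisfies
\[
\sum_{j=1}^k\E\,\|\psi_q-\psi_q^{(j)}\|^2\le4q\sqrt{k/N}.
\]
\end{proposition}

\subsection{The lower bound statement}

\begin{theorem}\label{thm:lower}
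Let $N\ge1$, $0<\epsilon\le1/2$, and $d\ge\lfloor1/(4\epsilon^2)\rfloor$. Suppose that a quantum algorithm makes $q$ queries to $O_f$ and achieves \eqref{eq:goal} with probability at least $2/3$ whenever the $f_i$ are convex and $1$-Lipschitz and $\Fmax$ has a minimizer in $\B$. Then $q\ge\sqrt N/(408\,\epsilon)$.
\end{theorem}

The reason is that a solution reveals every sign $s_j$, which forces each of the $k$ terms in Proposition~\ref{prop:deletion} to be at least a constant. Appendix~\ref{app:statement} gives the proof, followed by variants for first-order oracles and for affine functions.

\appendix

\section{Proof details of the quantum upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
(a) Use Proposition~\ref{prop:topk} to find a set $H$ of positions of $K$ largest values $e^{f_i(\bar x)/\mu}$. Read these values with $K\le\sqrt{NK}$ further queries. They determine $w$, because $w_i=\theta$ for $i\notin H$.

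(b) The set $H$ also indexes $K$ largest entries of $w$, so
\[
W:=\sum_iw_i\le\frac NK\sum_{i\in H}w_i\le\frac NK\sum_ie^{f_i(\bar x)/\mu}.
\]
Since $|f_i(x)-f_i(\bar x)|\le\mu$, the number $b_i=e^{f_i(x)/\mu}/(e\,w_i)$ is at most $1$. (Cap $b_i$ at $1$, so that the procedure is defined even for an incorrect envelope.) Prepare $\sum_i\sqrt{w_i/W}\ket i$, which needs no queries. Compute $f_i(x)$, rotate an ancilla to $\sqrt{b_i}\ket0+\sqrt{1-b_i}\ket1$, and uncompute $f_i(x)$. This takes two queries. The part of the state with ancilla $\ket0$ is $\sqrt\rho\sum_i\sqrt{p_i(x)}\ket i$, where
\[
\rho=\frac{\sum_ie^{f_i(x)/\mu}}{eW}\ge\frac{\sum_ie^{f_i(\bar x)/\mu}}{e^2W}\ge\frac K{e^2N}.
\]
Apply Proposition~\ref{prop:aa} and measure $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
Following \cite{AGGW,CCLW}, we run Jordan's algorithm at a random nearby point. Write $f=f_i$, and draw $y$ from the Gaussian $\mathcal N(x,r^2I)$ with $r=\zeta/(4\sqrt d)$. Almost surely $v=\nabla f(y)$ exists, and it lies in $\B$. For any $u,g\in\B$, convexity and the Lipschitz bound give
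\[
f(x)-f(u)\le\|x-y\|+\langle v,y-u\rangle\le\langle g,x-u\rangle+2\|x-y\|+2\|g-v\| .
\]
Since $\E\|x-y\|\le\zeta/4$, it is enough to produce $g\in\B$ with $\E\|g-v\|\le\zeta/4$.

Let $m$ range over $\{0,\ldots,M-1\}^d$, and consider the states
\[
\phi_v=M^{-d/2}\sum_me^{\mathrm i\langle v,m\rangle}\ket m,\qquad
\phi=M^{-d/2}\sum_me^{\mathrm i(f(y+hm)-f(y))/h}\ket m ,
\]
with $M$ and $h>0$ chosen below. Two queries prepare $\phi$ up to a global phase. We measure each of its $d$ registers in the Fourier basis, read the outcomes as angles in $(-\pi,\pi]$, and let $g$ be the projection of the resulting vector onto $\B$.

On the product state $\phi_v$, this measurement is phase estimation of each $v_{[j]}\in[-1,1]$. For $0<\tau\le1$, each estimate errs by more than $\tau$ with probability $O(1/(M\tau))$ \cite[Section 5.2.1]{NC}. The expected value of $\|g-v\|$ would thus be at most $\tau\sqrt d+O(d/(M\tau))$. Fix $\tau$ and then $M$, depending only on $d$ and $\zeta$, to make this at most $\zeta/8$.

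It remains to compare $\phi$ with $\phi_v$. By convexity, the phase difference $\Delta_m=(f(y+hm)-f(y))/h-\langle v,m\rangle$ almost surely satisfies
\[
0\le\Delta_m\le\langle\nabla f(y+hm),m\rangle-\langle\nabla f(y),m\rangle .
\]
The Gaussian laws of $y+hm$ and $y$ are within total variation distance $h\|m\|/(2r)$, and $|\langle\nabla f,m\rangle|\le\|m\|$. Hence $\E\Delta_m\le h\|m\|^2/r\le hdM^2/r$. As $|e^{\mathrm i\Delta}-1|^2\le2\Delta$ for $\Delta\ge0$, we get $\E\|\phi-\phi_v\|^2\le2hdM^2/r$. Choose $h$ so that this is at most $(\zeta/16)^2$. By \eqref{eq:tv} and $\|g-v\|\le2$, measuring $\phi$ in place of $\phi_v$ adds at most $2\,\E\|\phi-\phi_v\|\le\zeta/8$ to $\E\|g-v\|$.
\end{proof}

\section{Proof details of the quantum lower bound}

\subsection{Proof of Proposition~\ref{prop:deletion}}\label{app:deletion}

Say that piece $j$ \emph{wins} at $(i,x)$ if $j$ is the least index with $a_j=i$ and $\ell_j(x)=f_i(x)>0$. Let $P_j$ be the projector onto the query pairs $\ket i\ket x$ at which piece $j$ wins. At most one piece wins at each pair, so the $P_j$ are mutually orthogonal and
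\begin{equation}\label{eq:one}
\sum_j\|P_j\psi_t\|^2\le1 .
\end{equation}
Piece $j$ can win only when the index register holds $a_j$, and $a_j$ is uniform and independent of $\psi_t^{(j)}$. Therefore
\begin{equation}\label{eq:hidden}
\E\,\|P_j\psi_t^{(j)}\|^2\le\E\,\bigl\|(\ket{a_j}\langle a_j|\otimes I)\,\psi_t^{(j)}\bigr\|^2=\frac1N .
\end{equation}

The oracles $O_f$ and $O_{f^{(j)}}$ leave $\ket i\ket x$ unchanged, and they agree wherever piece $j$ does not win. So the operator $A_j=I-O_{f^{(j)}}^\dagger O_f$ satisfies $A_j=P_jA_jP_j$ and $\|A_j\|\le2$. Since $V_{t+1}$ is unitary,
\[
\|\psi_{t+1}-\psi_{t+1}^{(j)}\|^2-\|\psi_t-\psi_t^{(j)}\|^2
=2\operatorname{Re}\langle\psi_t^{(j)},A_j\psi_t\rangle
\le4\,\|P_j\psi_t^{(j)}\|\,\|P_j\psi_t\| .
\]
Sum over $j$ and take expectations. By Cauchy--Schwarz, \eqref{eq:one}, and \eqref{eq:hidden}, one query increases $\sum_j\E\|\psi_t-\psi_t^{(j)}\|^2$ by at most
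\[
4\Bigl(\sum_j\E\|P_j\psi_t^{(j)}\|^2\Bigr)^{1/2}\Bigl(\sum_j\E\|P_j\psi_t\|^2\Bigr)^{1/2}\le4\sqrt{k/N}.
\]
The sum is zero at $t=0$, and the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:statement}

For the instance of Definition~\ref{def:hard}, $\Fmax=\max\{0,\ell_1,\ldots,\ell_k\}$ is nonnegative. It vanishes at $2\epsilon(s_1,\ldots,s_k,0,\ldots,0)$, a point of norm $2\epsilon\sqrt k\le1$. The instance therefore meets the promise, and any $x$ satisfying \eqref{eq:goal} has $s_jx_{[j]}\ge\epsilon$ for every $j$.

Fix $j$, and consider the event that the output satisfies $s_jx_{[j]}>0$. With oracle $O_f$, it has probability at least $2/3$. With oracle $O_{f^{(j)}}$, the output is independent of $s_j$, so the event has probability at most $1/2$ on average over the instance. By \eqref{eq:tv}, $\E\|\psi_q-\psi_q^{(j)}\|\ge1/6$, and hence $\E\|\psi_q-\psi_q^{(j)}\|^2\ge1/36$. Proposition~\ref{prop:deletion} now gives $k/36\le4q\sqrt{k/N}$. Since $k\ge1/(8\epsilon^2)$, we conclude that $q\ge\sqrt{Nk}/144\ge\sqrt N/(408\,\epsilon)$. \qed

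\begin{remark}[First-order oracles]
Suppose that the oracle also returns a subgradient of $f_i$ at $x$, namely the gradient of the winning piece, or $0$ if no piece wins. Deleting piece $j$ still changes the answer only where $j$ wins. So Theorem~\ref{thm:lower} holds for this oracle with the same proof.
\end{remark}

\begin{remark}[Affine functions]\label{rem:affine}
For $N\ge2$, take $k=\min\{\lfloor1/(4\epsilon^2)\rfloor,\lfloor N/2\rfloor\}$ and draw distinct $a_1,\ldots,a_k$ uniformly. Let $f_{a_j}=\ell_j$, let all other $f_i$ be zero, and let $P_j$ project onto the index $a_j$. Given $f^{(j)}$, the index $a_j$ is uniform on at least $N/2$ values, so \eqref{eq:hidden} holds with the bound $2/N$. The rest of the proof is unchanged and gives $\Omega(\min\{N,\sqrt N/\epsilon\})$ for affine functions. In particular, for $N\ge\epsilon^{-4/3}$ the bound $\Omega(\sqrt N\epsilon^{-2/3})$ survives any smoothness assumption. A smoothness parameter appears in \cite[Theorem 4]{WZL}, though not in the main theorem of that paper. For smooth functions and smaller $N$, we claim only $\Omega(N)$.
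\end{remark}

\end{document}
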